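# Blind Tomographic Phase Retrieval from Three Photons per Molecule: Theory and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the reconstruction of a three-dimensional electron density from diffraction patterns of its copies, when each copy is exposed once, in an unknown random orientation, and scatters only a few photons. Both the phases and the viewing angles are missing, and no single pattern is informative enough to be phased or oriented. This paper gives an algorithm that recovers any slightly and randomly perturbed density from correlations among triples of photons. The number of exposures and the running time are polynomial in the resolution. At low flux $\lambda$, the number of exposures scales like $\lambda^{-3}$, and no method can improve this exponent. For coded diffraction patterns, a variant of the algorithm attains $\lambda^{-2}$, which is also optimal. Random masks therefore save exactly one photon per molecule. The analysis rests on an anti-concentration inequality for polynomial maps whose hypotheses involve only their leading monomials.

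## 1 Introduction

Let $\rho$ be a real density on $\mathbb R^3$ with Fourier transform $F$. We wish to recover $\rho$ from $S$ independent shots. Shot $s$ records a Poisson point process of photons on the detector plane, with intensity
$$\lambda\,|F(R_s\xi)|^2,\qquad \xi\in\mathbb R^2\times\{0\}. \tag{1.1}$$
Here $\lambda>0$ is the flux, and the rotations $R_s$ are independent, uniformly distributed and unobserved. This is the basic model of single-particle imaging with X-ray free-electron lasers [19], whose aim is to determine molecular structures without growing crystals.

Candès, Li and Soltanolkotabi use molecular imaging to illustrate Wirtinger flow [6, Section 4.4]. They recover 51 projections of a molecule, each from 20 coded diffraction patterns. They leave aside the assembly of the projections into a density, noting that it is a blind tomography problem when the angles are unknown. In a single-particle experiment these two tasks cannot be done in that order. The pulse destroys the molecule, so each view yields one pattern, and a small molecule scatters too few photons for its projection to be recovered.

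Kam proposed to average correlations over many shots instead [14, 15]. Elser found by counting parameters that pair correlations are insufficient, and judged reconstruction from triple correlations to be very difficult [10]. Simulations have since suggested that three photons per image are enough [22]. To our knowledge, however, no algorithm has been proved to recover a density from (1.1) with polynomial time and data. We give one, and we determine exactly what the masks of [6] gain at low flux.

## 2 Algorithm: Correlation Phasing

The algorithm estimates the triple correlation, recovers $|F|^2$ from it, and then restores the phase. We outline it here. The proofs in Section 6 specify every step.

### 2.1 Densities and their shells

Let $h_j$ be the Hermite polynomials, orthonormal for the weight $e^{-t^2}$, and let $h_\alpha$ be their tensor products. We work in the real span $V_N$ of $h_\alpha(x)e^{-|x|^2/2}$, $|\alpha|\le N$. This space is rotation invariant and has dimension $\binom{N+3}{3}$. It describes objects that are of order $N$ resolution elements wide. The unitary Fourier transform multiplies the basis functions by $(-i)^{|\alpha|}$, so
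$$F=Pe^{-|\xi|^2/2},\qquad I:=|F|^2=Qe^{-|\xi|^2},\qquad Q(\xi)=P(\xi)P(-\xi),$$
with $\deg P\le N$.

We give the sphere $\mathbb S^2$ its uniform probability measure. Let $H_\ell$ be the spherical harmonics of degree $\ell$ and $\Pi_\ell$ the projection onto them. For $0\le a\le N$, consider the functions $k^be^{-k^2/2}$ with $b=a,a+2,\dots$ and $b\le N$. Let $\psi_a$ be the unit vector of $L^2(\mathbb R_+,k^2dk)$ in their span that is orthogonal to those with $b>a$, and whose coefficient $\kappa_a$ on $k^ae^{-k^2/2}$ is positive. For even $n\le 2N$, define $\varphi_n$ and $\kappa'_n$ in the same way from $k^be^{-k^2}$, $b\le2N$. Then
$$F(ku)=\sum_a\psi_a(k)\,p_a(u),\qquad I(ku)=\sum_n\varphi_n(k)\,f_n(u),\qquad u\in\mathbb S^2. \tag{2.1}$$
We call $p_a$ and $f_n$ *shells*. The shell $p_a$ contains only degrees $\ell\le a$ with $\ell\equiv a \pmod 2$, and likewise for $f_n$. Every such family $(p_a)$ comes from a complex polynomial $P$, and $\|F\|^2=4\pi\sum_a\|p_a\|^2$.

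### 2.2 The triple correlation

For points on the detector, set
$$T(\xi_1,\xi_2,\xi_3)=\mathbb E_R\,I(R\xi_1)I(R\xi_2)I(R\xi_3).$$
In each variable, $T$ lies in the span of the orthonormal functions $b_\alpha=\sqrt2\,h_\alpha(\sqrt2\xi)e^{-|\xi|^2}$, where $\alpha\in\mathbb N^2$ and $|\alpha|\le2N$. The estimate $\hat T$ has coefficients
$$\frac1{S\lambda^3}\sum_{\text{shots}}\ \sum_{(\xi_1,\xi_2,\xi_3)}b_\alpha(\xi_1)b_\beta(\xi_2)b_\gamma(\xi_3),$$
where the inner sum runs over ordered triples of distinct photons in a shot.

### 2.3 From the correlation to the density

Set $L=2\lfloor N/40000\rfloor$.

> **Algorithm 1.** *Input:* $\hat T$.
>
> 1. *Spectral initialization.* Use the quadratic shell $f_2$ as a reference to compute the squared angular momentum operators. Their eigenvectors give $\Pi_\ell f_n$ for all $n$ and all $\ell\le L$.
> 2. *Marching.* Use products of known shells to raise the known degree by a factor $8/7$, by least squares. Repeat until $Q$ is known.
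> 3. *Phasing.* Apply a random rotation, separate the complex zeros of $Q$ into those of $P(\xi)$ and those of $P(-\xi)$, and interpolate $P$.
>
> *Output:* the corresponding density $\hat\rho$.

Each round of marching may multiply the error by a polynomial factor. Step 1 reaches a constant fraction of the top degree at once, so only a bounded number of rounds remain.

## 3 Main Results

### 3.1 Stable recovery from three photons

Some densities cannot be recovered: if $P=P_1P_2$, then $P_1(\xi)P_2(-\xi)$ gives the same $Q$. We therefore use smoothed analysis [20].

**Definition 3.1.** A density is *$\sigma$-smoothed* if $\rho=\rho_0+\sigma g$, where $\rho_0\in V_N$ is arbitrary with $\|\rho_0\|\le1$ and $g$ is a standard Gaussian vector in $V_N$. Norms are in $L^2$, and
$$\operatorname{dist}(\hat\rho,\rho)=\min_{G\in O(3),\,\pm}\|\hat\rho\pm\rho\circ G\|.$$

The perturbation is drawn once and is common to all shots. The ambiguities in this distance leave the law of the data unchanged.

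**Theorem 3.2.** *There are numerical constants $N_0,C,C'$ with the following property. Let $N\ge N_0$, let $\sigma,\eta,\epsilon\in(0,1)$, and put $\Lambda=N/(\sigma\eta)$. Let $\rho\in V_N$ be $\sigma$-smoothed. On an event of probability at least $1-\eta/2$, Algorithm 1 obeys*
$$\operatorname{dist}(\hat\rho,\rho)\le\Lambda^C\|\hat T-T\|\quad\text{for every input with }\|\hat T-T\|\le\Lambda^{-C}. \tag{3.1}$$
*Further, for any flux $\lambda>0$, if*
$$S\ge\Lambda^{C'}\epsilon^{-2}\max(1,\lambda^{-3}),$$
*then $\operatorname{dist}(\hat\rho,\rho)\le\epsilon$ with probability at least $1-\eta$. The number of arithmetic operations is polynomial in $\Lambda$, $1/\epsilon$ and the number of recorded photons.*

Thus the number of photons per shot need not grow with the resolution, and its mean may be far below one. The dependence on the flux is optimal.

**Theorem 3.3.** *Fix $N\ge3$, $\rho_0$ and $\sigma$. There is $\epsilon_0>0$ such that, if $\lambda\to0$ and $S\lambda^3\to0$, every estimator obeys $\limsup\mathbb P(\operatorname{dist}(\hat\rho,\rho)\le\epsilon_0)\le1/10$.*

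The constants in Theorem 3.2, including $N_0$, are very large, and we make no claim about practical performance. The model uses flat Fourier slices, as in [6]. It does not include Ewald curvature, preferred orientations or background scattering.

### 3.2 Comparison with other schemes

Likelihood methods [18] and triple-correlation methods [22, 23] for (1.1) are supported by numerical evidence. The theory of coded diffraction, for a single image [6, 13] or for several known views [11], assumes that the measurement operator is known.

The closest theory concerns orbit recovery and cryo-electron microscopy, where the observations are linear in the rotated signal. Bandeira et al. [2] relate sample complexity to the order of the moments needed, and Balanov et al. [1] give moment-based guarantees for projection images. Liu and Moitra [17] recover a smoothed function on the sphere from noisy rotated copies, without projection, in quasi-polynomial time. Our marching in long strides comes from their work. Their errors compound over logarithmically many rounds, which Step 1 avoids.

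Guarantees for generic or smoothed signals cannot simply be applied to $I$. The squared moduli form a set of dimension about $N^3/6$ in a space of dimension about $2N^3/3$, so a physical intensity is never generic. The matrices that we invert have dependent entries of degree up to four in $\rho$. Controlling them is the main difficulty, and Section 5 provides the tool.

Finally, uniqueness in multidimensional phase retrieval follows from irreducibility [12], and the idea of separating zero sheets is due to Lane, Fright and Bates [16]. Step 3 is a quantitative version of that idea.

## 4 Theory for the Coded Diffraction Model

We now place the masks of [6] in the beam. Let $t$ range over a centered $M\times M$ integer grid, with $M=2N^{C_0}$ for a sufficiently large integer constant $C_0$, and let $\Delta=2N/M$. The sampled projection is
$$x_R[t]=\Delta\int\rho\big(R(\Delta t,x_3)\big)\,dx_3 .$$
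Each shot has an unknown uniform rotation $R$ and a fresh known mask $d$ with i.i.d. octanary entries. We use only that $|d|\le\sqrt3$, $\mathbb Ed=\mathbb Ed^2=0$ and $\mathbb E|d|^2=1$. The shot consists of independent Poisson counts with means
$$\frac{\lambda}{M^2}\Big|\sum_tx_R[t]\,\bar d(t)\,e^{-2\pi i\,k\cdot t/M}\Big|^2,\qquad k\in\mathbb Z_M^2. \tag{4.1}$$

**Theorem 4.1.** *In the setting of Theorem 3.2, suppose we collect*
$$S\ge\Lambda^{C'}\epsilon^{-2}\max(1,\lambda^{-2})$$
*shots of the form (4.1). Then a polynomial-time algorithm achieves $\operatorname{dist}(\hat\rho,\rho)\le\epsilon$ with probability at least $1-\eta$. Conversely, the conclusion of Theorem 3.3 holds for (4.1) when $S\lambda^2\to0$.*

## 5 Anti-concentration via Leading Monomials

We use two published results.

* **Carbery–Wright [7].** A polynomial $Z$ of degree at most $d$ in independent Gaussians obeys $\mathbb P(|Z|\le s\|Z\|_{L^2})\le Cd\,s^{1/d}$.
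* **Berndtsson [3, Theorem 1.1].** Let $\phi(t,h)$ be plurisubharmonic on $\mathbb C\times\mathbb C^k$, and let $K_t$ be the Bergman kernel of the entire functions in $L^2(e^{-\phi(t,\cdot)})$. Then $\log K_t(0,0)$ is subharmonic or identically $-\infty$.

Given nonnegative integer weights on the variables, the weight of a monomial is the sum of the weights of its factors. If a polynomial has a unique monomial of least weight, we call it the *leading monomial*.

**Lemma 5.1.** *Let $\Phi_1,\dots,\Phi_r$ be homogeneous polynomials of degree $d\le4$ on $\mathbb C^k$. Suppose that, for some orthonormal coordinates and some weights, each $\Phi_i$ has a leading monomial with coefficient of modulus at least $\beta$. Suppose also that no two of these monomials share a variable. Then, for $x_0\in\mathbb R^k$ and $g$ standard Gaussian in $\mathbb R^k$,*
$$\mathbb P\big(\|\Phi(x_0+\sigma g)\|\le s\big)\le\Big(\frac{Cs}{\beta\sigma^d}\Big)^{r/1024}.$$

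Nothing is assumed about the other coefficients. The proof combines decoupling, as in [8], with a quantitative form of the semicontinuity of singularity exponents [9]. For other criteria of this type, see [4].

**Proof.** Call the probability $p$. Write $g=(g_1+\dots+g_d)/\sqrt d$, and take four independent copies $g_j^1,\dots,g_j^4$ of each $g_j$. By $d$ applications of Jensen's inequality, with probability at least $p^{4^d}$ the event holds for all $4^d$ choices of copies.

Let $\Psi(h_1,\dots,h_d)=\partial_{h_1}\cdots\partial_{h_d}\Phi$, a multilinear map. The vectors
$$h_j=\tfrac12(g_j^1-g_j^2)+\tfrac i2(g_j^3-g_j^4)$$
are independent standard complex Gaussians, so their law is the same in all orthonormal coordinates. A $d$-fold difference of $\Phi$ equals the corresponding derivative. Hence $\Psi(h)$ is $(\sqrt d/2\sigma)^d$ times a sum of the $4^d$ values above with unimodular coefficients. With $\theta=(2\sqrt d/\sigma)^ds$, this gives
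$$p^{4^d}\le\mathbb P(\|\Psi(h)\|\le\theta)\le e\,\mathbb E\exp(-\|\Psi(h)\|^2/\theta^2).$$

For $t\in\mathbb C$, multiply each coordinate of weight $\omega$ by $t^\omega$. Then divide $\Psi_i$ by $t$ raised to its least weight. The resulting map $\Psi^t(h)$ is polynomial in $(t,h)$. We have $\Psi^1=\Psi$, and $\Psi^0_i$ is the polarization of the leading term of $\Phi_i$.

The function $\phi=\|h\|^2+\|\Psi^t(h)\|^2/\theta^2$ is plurisubharmonic and invariant under $h\mapsto e^{i\alpha}h$. By this invariance, constants are orthogonal to the entire functions vanishing at $0$, so $K_t(0,0)=1/\int e^{-\phi}dh$. Therefore
$$u(t)=-\log\mathbb E\exp(-\|\Psi^t(h)\|^2/\theta^2)$$
is subharmonic. It depends only on $|t|$, because a change of argument acts unitarily on $h$ and on $\Psi$. Hence $u(1)\ge u(0)$.

The variables $\Psi_i^0(h)$ are independent, and each has $L^2$ norm at least $\beta$. Carbery–Wright gives $e^{-u(0)}\le(C\theta/\beta)^{r/d}$. Since $d\,4^d\le1024$, the lemma follows. ∎

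## 6 Proofs

### 6.1 Preliminaries

We write $a\lesssim b$ if $a\le\Lambda^Cb$ for a numerical constant $C$. Thus $a\gtrsim1$ means that $a$ is at least inverse polynomial. "With high probability" means with probability at least $1-\eta/10$. By Markov's inequality, $\|\rho\|\lesssim1$ with high probability, and we work on this event.

Let $\delta$ bound the error in the estimated correlation. A quantity is *available* if it can be computed in polynomial time with error $\lesssim\delta$, whenever $\delta$ is below a fixed inverse power of $\Lambda$. For quantities of size $\lesssim1$, availability is preserved by the following operations:

* products, and linear maps of norm $\lesssim1$;
* least squares with smallest singular value $\gtrsim1$;
* spectral projections across gaps $\gtrsim1$.

We compose these only to bounded depth. Spherical integrals are evaluated by positive quadrature rules, exact in the required degree. Roots and eigenvectors are computed to negligible error.

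To treat both models together, put $\nu=2$ and $D=2N$ in the model (1.1), with $f_n$ as in (2.1). In the coded model put $\nu=1$ and $D=N+1$, and let $f_n=p_n$ for even $n$. In both cases the $f_n$ are real even functions, indexed by even $n\le\nu N$.

The next three lemmas are proved in Appendix A.

**Lemma 6.1.** *The shell $f_n$ is a linear combination of products $p_{a_1}\cdots p_{a_\nu}$ with $\sum a_i\le n$. The coefficient of $p_{n/\nu}^\nu$ has modulus at least $N^{-C}$. For $n\le4$, the numbers $\kappa_n$ and $\kappa_n'$ lie in $[N^{-C},N^C]$.*

Let $\mathcal P$ be the complex polynomials of degree at most $N$, with norm $\|Ge^{-|\xi|^2/2}\|$. We identify them with forms of degree $N$ in $z=(z_0,z')\in\mathbb C^4$. Set
$$\tilde z=(z_0,-z'),\qquad\tilde G(z)=G(\tilde z),\qquad W(z)^2=\sum_{|\alpha|\le N}|h_\alpha(z)|^2 .$$
Then $Q=P\tilde P$, $W(\tilde z)=W(z)$, and $W(z)=\max_{\|G\|=1}|G(z)|$. Gradients of forms are holomorphic, and $v\cdot z$ is the bilinear pairing.

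**Lemma 6.2.** *Let $|z|=1$.*

1. *The function $\log W$ is $N^C$-Lipschitz on $\{1/2\le|y|\le2\}$.*
2. *A form $G$ of degree $2N$ obeys $|G(z)|\le N^CW(z)^2\|Ge^{-|\xi|^2}\|$.*
3. *For $v\in\mathbb C^4$ there is $G\in\mathcal P$ with $\nabla G(z)=W(z)v$ and $\|G\|\le N^C|v|$. If $s=|z\wedge\tilde z|>0$, one may also require $\nabla G(\tilde z)=0$, with $\|G\|\le N^C|v|s^{-4}$.*

By part 1 and Cauchy's estimates, a form bounded by $W$ or $W^2$ on a subspace has first and second derivatives $\lesssim W$ or $\lesssim W^2$ near the unit sphere of that subspace. We use this freely.

**Lemma 6.3.** *Let $Z\subset\mathbb C^k$ be the zero set of a nonzero polynomial of degree at most $d$. For $x_0\in\mathbb R^k$ and $g$ standard Gaussian in $\mathbb R^k$, the probability that $x_0+\sigma g$ is within distance $s$ of $Z$ is at most $Cd^3\sqrt k\,s/\sigma$.*

This is a tube estimate in the spirit of [5].

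### 6.2 Expectation and concentration

Hermite functions are bounded by one. On our spaces, sup norms and norms of restrictions to planes are therefore $\lesssim$ the $L^2$ norm. Multiplication by $|\xi|^2$ has norm $\lesssim1$, so Cauchy–Schwarz gives $\int(|\psi_a|+|\varphi_n|)k^2dk\lesssim1$. It follows that a shell value at $u$ is a linear functional, of norm $\lesssim1$, of the restriction of $F$ or $I$ to any plane containing $u$.

We also use that a Poisson count $K$ with mean $\mu$ obeys
$$\mathbb E\big[K(K-1)\cdots(K-j+1)\big]^2\le C(\mu^j+\mu^{2j}),\qquad j=2,3. \tag{6.1}$$
In both models, a shot has conditional mean count $\mu\lesssim\lambda$.

*The model (1.1).* The factorial moment formula for Poisson processes shows that $\hat T$ is unbiased given $\rho$. By (6.1) and Markov's inequality, with high probability,
$$\delta^2=\|\hat T-T\|^2\lesssim\max(1,\lambda^{-3})/S. \tag{6.2}$$
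Applying the shell functionals makes the moments
$$\mathbb E_R\,f_n(Ru)f_{n'}(Rv)f_{n''}(Rw),\qquad u,v,w\text{ coplanar unit vectors}, \tag{6.3}$$
available. Here coplanar means lying in a plane through the origin. Any such plane can be rotated onto the detector.

*The coded model.* For distinct pixels $t_1,\dots,t_4$, consider
$$\lambda^{-2}d(t_1)\bar d(t_2)d(t_3)\bar d(t_4)\sum_{(k,k')}e^{2\pi i[k\cdot(t_1-t_2)+k'\cdot(t_3-t_4)]/M}, \tag{6.4}$$
where the sum is over ordered pairs of distinct photons. Given $R$ and $d$, the sum has mean $\lambda^2c(t_1-t_2)c(t_3-t_4)$, where
$$c(\tau)=\sum_{a-b\equiv\tau}x_R[a]x_R[b]\,\bar d(a)d(b).$$
Now average over $d$. Since $\mathbb Ed=\mathbb Ed^2=0$, a term indexed by $(a,b),(a',b')$ survives only if $\{a,a'\}=\{t_1,t_3\}$ and $\{b,b'\}=\{t_2,t_4\}$. So (6.4) has mean
$$\big(1+\mathbf 1\{t_1-t_2\equiv t_3-t_4\}\big)\,\mathbb E_R\prod_{i=1}^4x_R[t_i].$$

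A projection is a planar Hermite expansion of degree at most $N$. A unit-norm expansion has squared mass $O(1/N)$ outside $[-N,N]^2$, and it and its gradient are bounded by $N^C$. By Riemann sums, if $C_0$ is large, its scaled samples on each of the four parity classes of the grid have squared norm at least $1/8$. Each class therefore determines the projection stably.

Taking $t_i$ in the $i$th class and averaging over shots, we estimate the fourth moment tensor of the projection. By (6.1), with high probability the error obeys
$$\delta^2\lesssim\max(1,\lambda^{-2})/S. \tag{6.5}$$
By the Fourier slice theorem, all coplanar fourth moments of the shells $p_a$ are available.

### 6.3 General recovery analysis

Write $q=\Pi_2f_2=u^TAu$, with $A$ symmetric and traceless. When $A$ has distinct eigenvalues, the half-turns about its principal axes generate a group of order four. Every function splits into four *sectors* $f^{(0)},\dots,f^{(3)}$, one for each character of this group, with $f^{(0)}$ invariant. Put $\tau=\int f_4^{(1)}f_4^{(2)}f_4^{(3)}$.

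**Condition 6.4 (Anchor Condition).** The numbers $|f_0|$ and $|\tau|$, and the gaps between the eigenvalues of $A$, are all $\gtrsim1$.

**Condition 6.5 (Spanning Condition).** For every even $\ell$ and every real unit $Y\in H_\ell$,
$$\sum_n\langle f_n,Y\rangle^2\gtrsim1\quad\text{if }\ell\le L+2, \tag{6.6}$$
$$\sum_{n,n'\le7\ell/8}\langle f_nf_{n'},Y\rangle^2\gtrsim1\quad\text{if }L<\ell\le D. \tag{6.7}$$

**Lemma 6.6.** *Suppose both conditions hold and (6.3) is available. Then all $f_n\circ G$ are available, where $G$ is one of the four rotations that diagonalize $A$ with increasing eigenvalues. So is $g\circ G$, for any even function $g$ of degree at most $D$ and norm $\lesssim1$ whose moments $\mathbb E_Rf_n(Ru)f_{n'}(Ru)g(Rv)$ are available.*

**Proof.** *Step 1: inner products.* The constant $f_0$ is available from $f_0^3$. Dividing by it gives the moments of orders one and two, so we may replace $f_2$ by $q$ in (6.3). Since $\int q^2=\frac2{15}\operatorname{tr}A^2$ and $\int q^3=\frac8{105}\operatorname{tr}A^3$, the eigenvalues $\alpha_1<\alpha_2<\alpha_3$ of $A$ are available. We work in coordinates where $A=\operatorname{diag}(\alpha_i)$.

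Fix $u,v$ and a plane containing them. The map
$$w\mapsto\mathbb E_R\,q(Rw)f_n(Ru)f_{n'}(Rv)$$
is a traceless quadratic form. Because the shells are even, it is invariant under the half-turn about the normal to the plane. Its mixed entries between the plane and the normal therefore vanish, and its normal entry is minus its trace on the plane. Hence it is available for all $w$. Applying $\Pi_\ell$ in $u$ and $\Pi_{\ell'}$ in $v$, and setting $u=v=w$, gives $\langle\Pi_\ell f_n,q\,\Pi_{\ell'}f_{n'}\rangle$. The second moments give $\langle\Pi_\ell f_n,\Pi_\ell f_{n'}\rangle$ in the same way.

*Step 2: Kam's factorization.* For even $\ell\le L+2$, let $F_\ell$ be the matrix with columns $\Pi_\ell f_n$. By (6.6), the available matrix $F_\ell^TF_\ell$ has $2\ell+1$ eigenvalues $\gtrsim1$, and the others are zero. A computed orthonormal basis of its top eigenspace is within $\lesssim\delta$ of an exact one, say $V$. Then $B_\ell=V^T(F_\ell^TF_\ell)^{1/2}$ is available, and
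$$F_\ell=O_\ell B_\ell$$
for an unknown isometry $O_\ell:\mathbb R^{2\ell+1}\to H_\ell$. Put $q_{\ell\ell'}=\Pi_\ell\,q\,\Pi_{\ell'}$. Step 1 gives $F_\ell^Tq_{\ell\ell'}F_{\ell'}$. Multiplying by the pseudoinverses of $B_\ell^T$ and $B_{\ell'}$ makes $O_\ell^Tq_{\ell\ell'}O_{\ell'}$ available.

*Step 3: identifying the harmonics.* For $Y,Y'\in H_\ell$, integration by parts on the sphere gives
$$\int\nabla(qY)\cdot\nabla(qY')=\int|\nabla q|^2YY'+\ell(\ell+1)\int q^2YY'.$$
Since $|\nabla q|^2=4u^TA^2u-4q^2$, we obtain
$$\Pi_\ell\,(u^TA^2u)\,\Pi_\ell=\sum_{\ell'\in\{\ell-2,\ell,\ell+2\}}\Big(1+\frac{\ell'(\ell'+1)-\ell(\ell+1)}4\Big)q_{\ell\ell'}q_{\ell'\ell}.$$
The $\alpha_i$ are separated, so each $u_i^2$ is a combination of $1$, $q$ and $u^TA^2u$ with coefficients $\lesssim1$. Thus $O_\ell^T\Pi_\ell u_i^2O_\ell$ is available for $\ell\le L$.

Consider the standard real harmonics of order $m$, proportional to $\cos m\phi$ or $\sin m\phi$. On these, $\Pi_\ell u_3^2\Pi_\ell$ acts as the scalar
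$$\frac{2\ell(\ell+1)-1-2m^2}{(2\ell-1)(2\ell+3)}.$$
These scalars have gaps $\gtrsim1$, so the projection onto each order $m$ is available in the basis $O_\ell$. The same holds for orders about the first axis. Summing the latter projections with signs $(-1)^m$ gives the half-turn about that axis, which has opposite eigenvalues on the cosine and sine harmonics of a given order. So for each standard harmonic $Y\in H_\ell$, the vector $O_\ell^TY$ is available up to sign.

*Step 4: signs.* Join two harmonics of the same type, cosine or sine, if their indices are $(\ell,m)$ and $(\ell',m+2)$ with $\ell'\in\{\ell,\ell+2\}$. The components of this graph are the four sectors, which are labeled by the type and the parity of $m$.

Along an edge, only the term $\frac12(\alpha_1-\alpha_2)(u_1^2-u_2^2)$ of $q$ contributes to $\langle qY,Y'\rangle$. By the ladder relations, the corresponding entries of $(u_1+iu_2)^2$ between complex harmonics have moduli
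$$\frac{2\sqrt{(\ell-m)(\ell-m-1)(\ell+m+1)(\ell+m+2)}}{(2\ell-1)(2\ell+3)}\quad\text{and}\quad\frac{\sqrt{(\ell+m+1)\cdots(\ell+m+4)}}{(2\ell+3)\sqrt{(2\ell+1)(2\ell+5)}}.$$
The entries of $u_1^2-u_2^2$ between real harmonics are at least half as large. Hence $|\langle qY,Y'\rangle|\gtrsim1$. Comparing this known number with the entry computed from $O_\ell^Tq_{\ell\ell'}O_{\ell'}$ reveals the product of the two unknown signs exactly. No error accumulates along the graph.

We now have all $\Pi_\ell f_n$ with $\ell\le L$, up to one sign per sector. The value of $f_0$ fixes the invariant sector. If the other three signs have product $+1$, they are realized by a half-turn or the identity, which we absorb into $G$. If their product is $-1$, the candidate for $\int f_4^3$ differs by $12\tau$ from the value given by (6.3). We detect this and flip all three signs.

*Step 5: marching.* Let $g$ be a shell or a function as in the statement. Applying $\Pi_\ell$ in $v$ to $\mathbb E_Rf_n(Ru)f_{n'}(Ru)g(Rv)$, and setting $v=u$, gives $\langle f_nf_{n'},\Pi_\ell g\rangle$.

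Suppose the components of all shells are available through degree $K\ge L$. Then each $f_n$ with $n\le K$ is available in full. By (6.7), least squares gives $\Pi_\ell g$ for $K<\ell\le\min(8K/7,D)$. Since $D/L$ is bounded, a bounded number of rounds recovers every shell. For a general $g$, the components with $\ell\le L$ follow from (6.6) on taking $n'=0$. ∎

### 6.4 Proof of the anchor condition

Let $G$ be $Q$ if $\nu=2$, and the even part of $P$ if $\nu=1$. Let $G_n$ be its homogeneous parts. By (2.1), $G_n$ equals $\kappa'_nf_n$ or $\kappa_nf_n$ on the sphere, plus a combination of lower shells. The shells $f_0$ and $f_2$ lie in the invariant sector. By Lemma 6.1, it therefore suffices to prove the condition with $G_0,G_2,G_4$ in place of $f_0,f_2,f_4$.

Let $\mathcal D$ be the discriminant of $A$. The principal half-turns are
$$2\prod_{j\ne i}\frac{A-\alpha_j}{\alpha_i-\alpha_j}-\mathrm{Id},$$
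and $\tau$ is symmetric in the three axes. So for some numerical $k$, the product $\mathcal D^k\tau$ is a polynomial in $(G_2,G_4)$. It is nonzero when $A$ is diagonal with distinct entries and $G_4=|\xi|^2(\xi_1\xi_2+\xi_2\xi_3+\xi_3\xi_1)$. In both models, every pair $(G_2,G_4)$ occurs with $G_0=1$. Hence
$$\Theta=G_0\,\mathcal D^{k+1}\,\tau\,\partial_1P(0)$$
is a nonzero polynomial, not depending on $N$, in the Taylor coefficients of $P$ through order four.

Condition on the Hermite coefficients of degree above four. The Taylor coefficients are then a translate of a fixed invertible linear image of the remaining Gaussians. The top-degree part of $\Theta$ shows that $\|\Theta\|_{L^2}\ge c\,\sigma^{\deg\Theta}$. By Carbery–Wright, $|\Theta|\gtrsim1$ with high probability. Each factor is $\lesssim1$, so each is also $\gtrsim1$. This proves Condition 6.4, together with
$$|P(0)|\gtrsim1,\qquad|\nabla P(0)|\gtrsim1. \tag{6.8}$$

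### 6.5 Proof of the spanning condition

Fix a real unit $Y\in H_\ell$ and put $\zeta=u_1+iu_2$. The function $\zeta^m$ is a harmonic of degree $m$, with $(2m+1)^{-1}\le\|\zeta^m\|^2\le1$. By Schur orthogonality, the average of $|\int\zeta^\ell Y|^2$ over all choices of axes is $\|\zeta^\ell\|^2/(2\ell+1)$. Choose axes for which
$$\Big|\int\zeta^\ell Y\Big|\ge\frac1{2\ell+1}. \tag{6.9}$$

Regard the shells as polynomial functions of complex Hermite coefficients. Let $x_{m,j}$ be the coefficient of $\zeta^m/\|\zeta^m\|$ in $p_a$, where $a=m+2j$. Up to the factor $\sqrt{4\pi}$, these are part of an orthonormal coordinate system. Give $x_{m,j}$ the weight
$$2N^2(N-a)^2+j^2,$$
and give every other coordinate the weight $10N^4$. The other coordinates then cannot enter a leading monomial below. Quadratic weights of this kind go back to Strassen [21].

By Lemma 6.1, the following holds for the monomials of $\int f_nY$ and $\int f_nf_{n'}Y$ in the variables $x_{m,j}$.

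* Their indices obey $\sum m_i=\ell$, because $\int\zeta^mY=0$ for $m\ne\ell$.
* The factors coming from $f_n$ obey $\sum a_i\le n$. So their sum $\sum(N-a_i)^2$ is smallest exactly when every $a_i=n/\nu$. This part of the weight takes priority, because $\sum j_i^2\le N^2$.
* Once the $a_i$ are fixed, so is $\sum j_i$. Then $\sum j_i^2$ is smallest exactly when the $j_i$ are equal, whenever this is possible.

*Low degrees.* For $\ell\le L+2$, take the polynomials $\int f_nY$ with $n=\ell+2\nu j\le\nu N$. Their leading monomials are $x_{\ell/\nu,\,j}^{\nu}$. There are $r\ge N/4$ of them.

*High degrees.* For $L<\ell\le D$, take all integer pairs $(m,j)$ with
$$\nu m\text{ even},\qquad\ell/4\le\nu m<\ell/2,\qquad0\le j\le\ell/32.$$
Put $m'=\ell/\nu-m$, $n=\nu(m+2j)$ and $n'=\nu(m'+2j)$. Then $n<n'\le7\ell/8\le\nu N$. The leading monomial of $\int f_nf_{n'}Y$ is $x_{m,j}^\nu x_{m',j}^\nu$. It arises in only one way, since the constraint $\sum a_i\le n$ forces $f_n$ to supply $x_{m,j}^\nu$. There are $r\ge(\ell/8-1)\ell/32$ such polynomials.

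In both cases the leading monomials have disjoint variables. Their coefficients have modulus at least $N^{-C}$, by Lemma 6.1 and (6.9). For $N\ge N_0$, we also have $r\ge2048(2\ell+1)$. Let $\Phi_Y$ be the vector of all inner products appearing in (6.6) or (6.7). Lemma 5.1 gives
$$\mathbb P(\|\Phi_Y\|\le2s)\le(\Lambda^Cs)^{2(2\ell+1)}.$$

The linear map $Y\mapsto\Phi_Y$ has norm at most $\Lambda^C$. The unit sphere of $H_\ell$ has an $s\Lambda^{-C}$-net with at most $(3\Lambda^C/s)^{2\ell+1}$ points. So $\inf_Y\|\Phi_Y\|\le s$ has probability at most $(3\Lambda^{3C}s)^{2\ell+1}$. Taking $s$ to be a suitable inverse power of $\Lambda$ and summing over $\ell$ proves Condition 6.5 with high probability.

### 6.6 Retrieval of the phase

A real line or plane through the origin defines a subspace $E\subset\mathbb C^4$, spanned by it and the $z_0$ axis. Below, gradients are taken within $E$.

**Condition 6.7 (Transversality Condition on $E$).** On the unit sphere of $E$,
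$$|\nabla P|\gtrsim W, \tag{6.10}$$
$$|P|+|\tilde P|+|\nabla P\wedge\nabla\tilde P|/W\gtrsim W. \tag{6.11}$$

Fix a positive quadrature rule on $\mathbb S^2$, exact in degree $2N$, with $O(N^2)$ nodes $u\ne\pm e_3$. We call the lines through $e_3$ and through each $u$, and the planes $\operatorname{span}(e_3,u)$, the *test spaces*.

**Lemma 6.8.** *Suppose that (6.8) holds, that Condition 6.7 holds on all test spaces, and that $\|(\hat Q-Q)e^{-|\xi|^2}\|\lesssim\delta$. Then one of $\pm P,\pm\tilde P$ is available.*

**Proof.** By Lemma 6.2, $\hat Q-Q$ and its gradient are $\lesssim\delta W^2$.

*Step 1: zeros on lines.* For a test line, $E$ has dimension two, and Euler's identity gives $|\nabla P\wedge\nabla\tilde P|\lesssim(|P|+|\tilde P|)W$. So (6.11) gives $|P|+|\tilde P|\gtrsim W$. Together with (6.10), this shows $|\nabla Q|\gtrsim W^2$ at every zero of $Q$. The $2N$ projective zeros are therefore simple and separated by $\gtrsim1$. By Rouché's theorem, $\hat Q$ has exactly one zero within $\lesssim\delta$ of each.

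*Step 2: separating the sheets.* Fix a test plane, and let $\Sigma$ be the unit sphere of its subspace $E$. We measure $P,\tilde P$ and their gradients in units of $W$, and $Q,\hat Q$ and their gradients in units of $W^2$. Let $r$ be an inverse power of $\Lambda$ that is small relative to all implied constants in this step, and suppose $\delta\le r^7$.

Take an $r^7$-net of $\Sigma$, and add unit representatives of the computed zeros on the two test lines. The *vertices* are those of these points at which
$$|\hat Q|\le r^6\quad\text{and}\quad|\nabla\hat Q|\ge r^2.$$
All the computed zeros are vertices. Join two vertices if they are within $5r$ of each other and the complex lines spanned by their gradients make an angle of at most $\sqrt r$.

At a vertex, the larger of $|P|,|\tilde P|$ is $\gtrsim r^2$, so the smaller is $\lesssim r^4$. Say that the vertex has type $P$ or $\tilde P$ according to which is smaller. Each computed zero has the type of the factor whose zero it approximates. At a vertex of type $P$, the angle between $\nabla\hat Q$ and $\nabla P$ is $\lesssim r^2$. By (6.10), the direction of $\nabla P$ has Lipschitz constant $\lesssim1$.

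Consequently, two vertices of the same type within $5r$ have angle $\lesssim r$ and are joined. If two vertices within $5r$ have different types, then $|P|+|\tilde P|\lesssim r$ there. By (6.11) their angle is $\gtrsim1$, so they are not joined.

It remains to show that each type is connected. Let $X=\{P=0\}\cap\Sigma$. By (6.10), $X$ is a circle bundle over a smooth projective plane curve, so it is connected. By the implicit function theorem, every vertex of type $P$ is within $r$ of $X$.

Conversely, let $z\in X$. We claim that some point of $X$ within $r$ of $z$ has $|\tilde P|\gtrsim r$. This is clear if $|\tilde P(z)|\ge r$. Otherwise (6.11) gives a unit vector $v$ with $\nabla P\cdot v=0$ and $|\nabla\tilde P\cdot v|\gtrsim1$. There are zeros of $P$ within $\lesssim r^2$ of both points $z\pm rv/4$. The values of $\tilde P$ at these zeros differ by $\gtrsim r$, so one of them, after normalization, proves the claim. The nearest net point is then a vertex of type $P$ within $2r$ of $z$.

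Following a path in $X$ in steps of length at most $r$ now connects any two vertices of type $P$. The same holds for $\tilde P$. Hence the two components of the graph are the two types. All test planes contain the line through $e_3$, so they can be labeled consistently. After possibly exchanging $P$ and $\tilde P$, we know the zeros $z_1,\dots,z_N$ of $P$ on each test line with error $\lesssim\delta$.

*Step 3: interpolation.* On a test line, with coordinates $y=(y_0,y_1)$, every form $G$ of degree $N$ obeys
$$\sup|G|/W\lesssim|G(1,0)|+\max_j|G(z_j)|/W(z_j). \tag{6.12}$$
To see this, note that the Lagrange basis consists of $P/P(1,0)$ and multiples of $y_1P(y)/\det(y,z_j)$. The latter form is $\lesssim W$ everywhere, by the mean value theorem near $z_j$. At $z_j$ it is $\gtrsim W$, by (6.10) and because (6.8) keeps $z_j$ away from $(1,0)$.

We may assume $P(0)>0$. Let $\hat P_u$ be the form that vanishes at the estimated zeros and equals $|\hat Q(0)|^{1/2}$ at $(1,0)$. Put $\mu=\sup|\hat P_u|/W$. Then $|\hat P_u(z_j)|\lesssim\delta\mu W(z_j)$, so (6.12) gives $\sup|\hat P_u-P|/W\lesssim\delta(1+\mu)$. For small $\delta$ this implies $\mu\lesssim1$, and hence $|\hat P_u-P|\lesssim\delta W$.

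Finally, fit an element of $\mathcal P$ to the $\hat P_u$ by least squares, using the quadrature weights and the radial measure $4\pi e^{-k^2}k^2dk$. On $\mathcal P$ this norm equals the original one. For real $\xi$, the function $W(1,\xi)$ is radial, and $\int W(1,\xi)^2e^{-|\xi|^2}d\xi=\dim\mathcal P$. The fit therefore has error $\lesssim\delta$. ∎

### 6.7 Proof of the transversality condition

Fix $E$. Call $P$ *degenerate* if, at some nonzero point of $E$, either $\nabla P=0$, or $P=\tilde P=0$ and the two gradients are dependent.

The degenerate forms lie in a hypersurface of degree $O(N^3)$. The first alternative is detected by the discriminant of $P|_E$. For a line, the second is detected by the resultant of $P$ and $\tilde P$. For a plane, eliminate one variable by a resultant, and take the discriminant of the resulting binary form of degree $N^2$. If this is nonzero, the curves meet in $N^2$ distinct points, hence transversally by Bézout's theorem. These last two polynomials are not identically zero, as one sees by taking $P$ to be a product of generic linear forms, in generic coordinates.

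By Lemma 6.3, the distance from $P$ to the degenerate set is $\gtrsim1$, outside an event whose probability can be made any fixed inverse power of $\Lambda$. We show that this and (6.8) imply Condition 6.7.

If $|\nabla P(z)|=tW(z)$, Lemma 6.2 removes this gradient by a perturbation of norm $\lesssim t$. Hence $t\gtrsim1$, which is (6.10).

Now let the left side of (6.11) equal $tW(z)$, with $t\le1$. Put $s=|z\wedge\tilde z|=2|z_0||z'|$.

Suppose first that $s\ge t^{1/5}$. The vector $v=\nabla P(z)-NP(z)\bar z$ obeys $v\cdot z=0$ and is within $\lesssim tW$ of $\nabla P(z)$. By (6.10), $\nabla\tilde P(z)$ is within $\lesssim tW$ of some multiple $\beta v$. Apply Lemma 6.2 at $z$ and at $\tilde z$ to make the two gradients equal to $v$ and $\beta v$. This costs $\lesssim ts^{-4}\le t^{1/5}$. By Euler's identity both forms then vanish at $z$, so the perturbed form is degenerate. Hence $t\gtrsim1$.

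Suppose next that $s<t^{1/5}$, and note that $\min(|z_0|,|z'|)\le s$. If $|z'|\le s$, then $|P(0)|\lesssim t^{1/5}$, and (6.8) gives $t\gtrsim1$. Otherwise there is a nearby unit $y\in E$ with $y_0=0$, at which the left side of (6.11) is $\lesssim t^{1/5}W$. Writing $\nabla'$ for the gradient in $z'$, at such a point we have
$$\nabla\tilde P=(-1)^N(-\partial_0P,\nabla'P),\qquad|\nabla P\wedge\nabla\tilde P|=2|\partial_0P||\nabla'P|.$$
So one of the two factors is $\lesssim t^{1/10}W$. Use Lemma 6.2 to subtract $NP(y)\bar y$ from the gradient at $y$, and then to set that factor to zero. This gives a degenerate form at cost $\lesssim t^{1/10}$. Again $t\gtrsim1$, and (6.11) follows.

### 6.8 Proof of the recovery guarantees

*Theorem 3.2.* By Sections 6.2–6.5, $Q\circ G$ is available, where $G$ is one of four rotations determined by $\rho$. Let $G'$ be the independent uniform rotation drawn by the algorithm. For each of the four choices, $GG'$ is uniform and independent of $\rho$. Conditionally on it, $\rho\circ GG'$ is again $\sigma$-smoothed. By Section 6.7 and a union bound, Condition 6.7 holds with high probability for all four choices and all test spaces.

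Lemma 6.8 now applies. We output the real part of the inverse Fourier transform, which gives (3.1). The four events used concern the norm and the three conditions, and none depends on $\hat T$. The sample bound follows from (6.2). All matrices, nets and graphs have polynomial size. ∎

*Theorem 4.1, upper bound.* The constant $p_0^4$ is available, and $|p_0|\gtrsim1$. Replacing $\rho$ by $-\rho$ if necessary, we obtain $p_0$. Dividing fourth moments by it gives (6.3) for the even shells.

For odd $a$, the function $g_a=p_1p_a$ is real and even, of degree at most $N+1$. Its moments in Lemma 6.6 are coplanar fourth moments. Thus the even shells and all $g_a$ are available in a common frame.

By (6.8), $p_1(u)=i\,c\cdot u$ with $c$ real and $|c|\gtrsim1$. The function $g_1=-(c\cdot u)^2$ determines $c$ up to sign, and this sign corresponds to the inversion $x\mapsto-x$.

It remains to divide by $p_1$. A spherical polynomial $p$ of degree at most $N$ obeys $\|p\|_\infty\le(N+1)\|p\|$. So the band $|c\cdot u|\le|c|/(2(N+1)^2)$ carries at most half of $\|p\|^2$, and $\|p_1p\|\gtrsim\|p\|$. Least squares therefore recovers each $p_a$ from $g_a$. The sample bound follows from (6.5). ∎

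### 6.9 Proof of the lower bounds

We first find a polynomial map $\Gamma$ on $V_N$, of rank at most $\dim V_N-4$, that determines all photon correlations of order at most $\nu$.

For (1.1) we use a count similar to Elser's [10]. By the addition theorem, the correlations of orders one and two are determined by the $N+1$ numbers $\Pi_0f_n$ and the Gram matrices of $(\Pi_\ell f_n)_{n\ge\ell}$ for $\ell=2,4,\dots,2N$. These matrices have sizes $N,N-1,\dots,1$. The total number of entries is
$$N+1+\binom{N+2}3=\dim V_N-\frac{N(N+1)}2\le\dim V_N-6.$$

For (4.1), the mean counts given the mask are determined by $\Gamma=\mathbb E_RF(R\xi)F(R\xi')$. This is unchanged when one orthogonal transformation of $H_2$ is applied to all the $\Pi_2p_a$. The generic orbit of this action has dimension at least four.

In either model, let $\lambda J$ be the random photon intensity of a shot. Given the mask, if any, the density for seeing exactly $j$ photons at $\xi_1,\dots,\xi_j$ is
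$$\frac{\lambda^j}{j!}\,\mathbb E_R\Big[e^{-\lambda\int J}\prod_iJ(\xi_i)\Big].$$
Its expansion through order $\lambda^\nu$ depends only on $\Gamma$. So two densities with the same $\Gamma$ give data laws at total variation distance $O(S\lambda^{\nu+1})$.

Let $\rho,\rho',\rho''$ be conditionally i.i.d. given $\Gamma$. By the constant rank theorem, their conditional law is almost surely absolutely continuous on a fiber of dimension at least four. Orbits of $O(3)$ have dimension at most three, so $\operatorname{dist}(\rho,\rho')>0$ almost surely. Choose $\epsilon_0$ with $\mathbb P(\operatorname{dist}(\rho,\rho')\le2\epsilon_0)\le1/100$.

If $S\lambda^{\nu+1}\to0$, dominated convergence allows us to generate the data from $\rho''$ instead of $\rho$, changing probabilities by $o(1)$. Given $\Gamma$ and these data, $\rho$ and $\rho'$ are i.i.d. By Jensen's inequality and the triangle inequality,
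$$\mathbb P(\operatorname{dist}(\hat\rho,\rho)\le\epsilon_0)^2\le\mathbb P(\operatorname{dist}(\rho,\rho')\le2\epsilon_0)\le1/100 .$$
This proves Theorem 3.3 and the converse in Theorem 4.1. ∎

## Appendix A: Polynomial estimates

### A.1 Proof of Lemma 6.1

The first two claims are trivial for $\nu=1$. For $\nu=2$,
$$I(ku)=\sum_{a,b}(-1)^b\psi_a(k)\psi_b(k)\,p_a(u)p_b(u).$$
The terms with $a+b$ odd cancel in pairs. For the others, $\psi_a\psi_b$ lies in the span of the $\varphi_n$ with $n\ge a+b$. The coefficient of $\varphi_{2a}$ in $\psi_a^2$ is $\kappa_a^2/\kappa'_{2a}$.

The number $\kappa_a$ is the norm of the functional that extracts the coefficient of $k^a$ on the span defining $\psi_a$. Substitute $t=k^2$ and expand in Laguerre polynomials $L_j^{(\alpha)}$. These have value $\binom{j+\alpha}j$ at zero and squared norm $\Gamma(\alpha+1)\binom{j+\alpha}j$. With $J=\lfloor(N-a)/2\rfloor$ and $J'=N-a$, we get
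$$\kappa_a^2=\frac{2\binom{J+a+3/2}{J}}{\Gamma(a+3/2)},\qquad(\kappa'_{2a})^2=\frac{2^{2a+5/2}\binom{J'+2a+3/2}{J'}}{\Gamma(2a+3/2)}.$$
These formulas give the claim for $n\le4$.

Write $\approx$ for equality up to a factor $N^{\pm C}$. Since $J'\in\{2J,2J+1\}$ and $(2s)!\approx4^s(s!)^2$,
$$(\kappa'_{2a})^2\approx\frac{4^a(2J+2a)!}{(2J)!\,((2a)!)^2}\approx\Big(\frac{(J+a)!}{J!\,(a!)^2}\Big)^2\approx\kappa_a^4 .\qquad∎$$

### A.2 Proof of Lemma 6.2

*Part 1.* In affine coordinates, the operators $y_i\partial_j$ on forms become $\partial_j$, $\xi_i\partial_j$, $N-\xi\cdot\nabla$ and $\xi_i(N-\xi\cdot\nabla)$. By the Hermite recurrences, each has norm at most $N^C$ on $\mathcal P$. At a unit vector $z$,
$$\partial_jG(z)=\sum_i\bar z_i\,(y_i\partial_jG)(z),$$
so $|\nabla G(z)|\le N^C\|G\|W(z)$. Apply this to each $h_\alpha$ and use homogeneity.

*Part 2.* Mehler's formula reads
$$\sum_jh_j(t)^2s^j=\pi^{-1/2}(1-s^2)^{-1/2}e^{2st^2/(1+s)}.$$
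Multiply it by $\sqrt{1-s}=\sum_jc_js^j$, and compare with the generating function of $L_n^{(-1/2)}(2t^2)$. This gives
$$h_{2n}(\sqrt2\,t)=\pi^{1/4}\,2^n\binom{2n}n^{-1/2}\sum_{j\le n}c_{n-j}\,h_j(t)^2,\qquad\sum_j|c_j|=2 .$$
The prefactor grows polynomially in $n$. Differentiation expresses $h_{2n-1}(\sqrt2t)$ through the products $h_jh_{j-1}$ with $j\le n$.

Take tensor products, assigning the larger factor of each odd index alternately to the two sides. Every $h_\gamma(\sqrt2\xi)$ with $|\gamma|\le2N$ becomes a combination of products $h_\alpha h_\beta$ with $|\alpha|,|\beta|\le N$, whose coefficients have absolute sum at most $N^C$. Each product is bounded by $W^2$. Expanding $G$ in the $h_\gamma(\sqrt2\xi)$ proves the claim.

*Part 3.* Choose a unit $G_0\in\mathcal P$ with $G_0(z)=W(z)$. Let $K$ be its third derivative in the fixed direction $z$. By Euler's identity, $K(z)=N(N-1)(N-2)W(z)$. For any cubic form $c$, the product $cK$ is obtained from $G_0$ by a polynomial of degree at most three in the operators $y_i\partial_j$. Hence $\|cK\|\le N^C|c|$.

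Let $\chi$ be a unit linear form with $\chi(\tilde z)=0$ and $|\chi(z)|=s$. For the first assertion, take instead $\chi(y)=\bar z\cdot y$ and $s=1$. The form $K'=\chi^2K$ obeys $|K'(z)|\ge s^2W(z)$ and $|\nabla K'(z)|\le N^CW(z)$. Put
$$b=\frac{(v\cdot z)\,W(z)}{N\,K'(z)},\qquad w=\frac{W(z)v-b\,\nabla K'(z)}{K'(z)} .$$
Euler's identity gives $w\cdot z=b$, and $|w|\le N^C|v|s^{-4}$. The form $G(y)=(w\cdot y)K'(y)$ has the required properties. ∎

### A.3 Proof of Lemma 6.3

Let $\Theta$ define $Z$, and put $x=x_0+\sigma g$. Almost surely $\Theta(x)\ne0$. Suppose that $\Theta(x+w)=0$ with $|w|\le s$. Then some homogeneous Taylor part $\Theta_j(w)=\sum_{|\alpha|=j}c_\alpha w^\alpha$ at $x$, with $j\ge1$, obeys $|\Theta_j(w)|\ge2^{-j}|\Theta(x)|$.

Let $v$ be an independent real standard Gaussian vector. Projection onto the Hermite polynomials of degree $j$, followed by Cauchy–Schwarz, gives
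$$\mathbb E_v|\Theta_j(v)|^2\ge\sum_\alpha|c_\alpha|^2\alpha!\ge\frac{|\Theta_j(w)|^2}{|w|^{2j}} .$$
By Carbery–Wright, $|\Theta_j(v)|\ge(c/js)^j|\Theta(x)|$ with probability at least $1/2$.

Write $\Theta(x+tv)/\Theta(x)=\prod_i(1-t/t_i)$. Its $j$th coefficient has modulus at most $(d/\min_i|t_i|)^j$. So with probability at least $1/2$ over $v$, some root obeys $|t_i|\le Cd^2s$.

On the other hand, condition on $v$ and on the component of $x$ orthogonal to $v$. The remaining coordinate of $x$, in units of $v$, is Gaussian with standard deviation $\sigma/|v|$. It falls within $Cd^2s$ of one of at most $d$ fixed complex numbers with probability at most $Cd^3s|v|/\sigma$. Averaging over $v$ completes the proof. ∎
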